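# A Study on the Sharp Positive Definiteness Threshold of Sigmoid Kernels and the Global Convergence of SMO-type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Lin showed that, on a given training set, the sigmoid kernel $\tanh(ax_i^Tx_j+r)$ with $a>0$ is conditionally positive definite (CPD) once $r$ is below an unspecified, data-dependent threshold. In this paper we locate that threshold. For $l$ distinct points in any dimension with $a\|x_i\|^2\le\rho$, we give a closed-form threshold which depends only on $l$ and $\rho$. We prove that it is optimal up to an additive $o(1)$ as $l\to\infty$ with $\rho$ fixed. For random data in $R^n$, the threshold is $-(1+o(1))\frac{\ln 2}{2}(n!\,l)^{1/n}$. Finally, we show that training needs much less than the CPD property. For random data with balanced classes and $r\le-(\ln l)^3$, the SMO-type method reaches the global minimum for a wide range of costs, even where the dual problem is non-convex.

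## 1 Introduction

Let $x_1,\dots,x_l\in R^n$ be distinct training vectors with labels $y_i=\pm1$. A support vector machine (Cortes and Vapnik 1995) with cost $C>0$ is trained by solving

$$\min_\alpha\ \tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha\quad\text{subject to}\quad 0\le\alpha_i\le C,\quad y^T\alpha=0,\tag{1.1}$$

where $Q_{ij}=y_iy_jK_{ij}$ and $\mathbf 1=(1,\dots,1)^T$. We consider the sigmoid kernel matrix

$$K_{ij}=\tanh(ax_i^Tx_j+r),\qquad a>0 .$$

We write PD and PSD for positive definite and semidefinite, and $X\preceq Y$ if $Y-X$ is PSD. The matrix $K$ is CPD (CPSD) if $v^TKv>0$ ($\ge0$) for all $v\ne0$ with $\mathbf 1^Tv=0$. When both classes are present, (1.1) is convex exactly when $K$ is CPSD.

No choice of parameters makes the sigmoid kernel PSD on all training sets (Smola, Óvári, and Williamson 2001). Its usefulness was explained by Lin and Lin (2003, Theorem 4): for each training set there is an $\hat r$ such that $K+\mathbf 1\mathbf 1^T$ is PD, and hence $K$ is CPD, for all $r\le\hat r$. Their proof is by compactness. It gives no value of $\hat r$, and it leaves open whether $\hat r\to-\infty$ as training points approach each other.

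The closest quantitative work concerns functions which preserve positivity when applied entrywise to matrices of a fixed size. Horn (1969) gave necessary conditions. Belton, Guillot, Khare, and Putinar (2016) and Khare and Tao (2021) found sharp conditions for polynomials with $l+1$ terms, and sufficient conditions for power series. We follow their plan of treating rank one by Schur polynomials and then applying the induction of FitzGerald and Horn (1977). However, their bounds use only $l$ positive terms of a series, which is not enough to locate the threshold here. Our main new tool is a sharp trace inequality which uses the whole exponential series.

Let $L_k(-x)=\sum_{s=0}^k\binom ks x^s/s!$ denote the Laguerre polynomials, and for $\rho>0$ define

$$T_l\equiv e^{2\rho}\sum_{k=0}^{l-1}2^kL_k(-\rho),\qquad r_l(\rho)\equiv-\tfrac12\ln T_l .\tag{1.2}$$

In Section 2 we show that every $r<r_l(\rho)$ works for every training set with $a\|x_i\|^2\le\rho$. Section 3 proves that this range is sharp. Section 4 finds the threshold for random data. In Section 5 we turn to SMO-type methods, whose general guarantee for non-PSD kernels is only stationarity (Lin and Lin 2003, Theorem 11; Chen, Fan, and Lin 2006), and prove convergence to the global minimum. Section 6 contains discussions. The following table summarizes the results for large $l$, with $s_l\equiv\frac{\ln2}{2}(n!\,l)^{1/n}$.

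| data | $r$ | results |
|---|---|---|
| arbitrary | $r<r_l(\rho)$ | $K$ is always CPD |
| arbitrary | $r\ge r_l(\rho)+\epsilon$ | $K$ is not CPSD for some data |
| random | $r\le-(1+\epsilon)s_l$ | $K$ is CPD |
| random | $r\ge-(1-\epsilon)s_l$, $r\to-\infty$ | $K$ is not CPSD |
| random, balanced | $r\le-(\ln l)^3$ | one stationary point, if $Ce^{2r}\le l^{O(1)}$ |

## 2 An Explicit Threshold for All Training Sets

An *$(l,\rho)$-set* consists of $l$ distinct vectors, of any dimension, with $a\|x_i\|^2\le\rho$. Throughout we put

$$z_i=\sqrt{2a}\,x_i,\qquad R=\sqrt{2\rho},\qquad u=e^{2r},\qquad h(t)=\frac{e^t}{1+ue^t},$$

so $\|z_i\|\le R$. Define $H_{ij}=h(z_i^Tz_j)$ and $(G_m)_{ij}=e^{mz_i^Tz_j}$. Then

$$K+\mathbf 1\mathbf 1^T=2uH,\qquad H=\sum_{m\ge1}(-u)^{m-1}G_m,\tag{2.1}$$

where the series converges if $ue^{\|z_i\|^2}<1$ for all $i$. Each $G_m$, $m\ge0$, is PSD. For distinct points $G_1$ is PD, as it is diagonally congruent to a Gaussian kernel matrix (Micchelli 1986).

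We begin by reducing the problem to the first two terms of (2.1).

**Lemma 1** *If $G_2\preceq TG_1$ and $uT<1$, then $(1-uT)G_1\preceq H\preceq G_1$.*

**Proof.**
The diagonal entries give $e^{\|z_i\|^2}\le T$, so the series converges. With $\circ$ denoting the entrywise product,

$$H=\sum_{j\ge0}u^{2j}G_{2j}\circ(G_1-uG_2).$$

All terms are PSD by the Schur product theorem, and the first is at least $(1-uT)G_1$. Finally, $G_1-H=uG_1\circ H$ is PSD. □

The worst training sets turn out to be those whose points merge at the boundary of the ball. Let $d=l-1$, and for $k=0,\dots,d$ define

$$\mathcal D_k\phi=\frac1{\sqrt{k!}}\,\frac{\partial^k}{\partial s^k}\Big[e^{-Rs-R^2/2}\phi(R+s)\Big]_{s=0}.$$

Consider the scalars $z_i=R-(i-1)\delta$ with small $\delta>0$. Replacing the derivative in $\mathcal D_k$ by a backward difference quotient gives a combination of $\phi(z_1),\dots,\phi(z_{k+1})$. Let its coefficients form column $k$ of a matrix $P_\delta$. This matrix is triangular and invertible, and for any kernel $\kappa$ analytic near $(R,R)$,

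$$\lim_{\delta\to0}P_\delta^T[\kappa(z_i,z_j)]P_\delta=\big[(\mathcal D_k\otimes\mathcal D_{k'})\kappa\big]_{k,k'=0}^d .\tag{2.2}$$

Let $M_m$ be this limit for $\kappa(z,z')=e^{mzz'}$.

**Lemma 2** *We have $M_m=e^{(m-1)R^2}B^TB$, where $B$ is upper triangular with*

$$B_{jk}=m^{j/2}\sqrt{\frac{k!}{j!}}\;\frac{((m-1)R)^{k-j}}{(k-j)!},\qquad 0\le j\le k\le d.$$

*In particular, $M_1=I$, $\operatorname{tr}M_2=T_l$, and*

$$(M_m)_{kk}=e^{2(m-1)\rho}\,m^kL_k\big(-2(m-1)^2\rho/m\big).\tag{2.3}$$

**Proof.**
Put $\beta=(m-1)R$. Then

$$e^{-R(s+s')-R^2}e^{m(R+s)(R+s')}=e^{(m-1)R^2}\sum_{j\ge0}\frac{m^j}{j!}\,(s^je^{\beta s})(s'^je^{\beta s'}).$$

Differentiating gives the factorization. For (2.3), note that $B_{k-s,k}^2=m^k\binom ks(\beta^2/m)^s/s!$. □

The next lemma is the key step.

**Lemma 3** *For distinct scalars $z_1,\dots,z_l\in[-R,R]$, we have $\operatorname{tr}(G_1^{-1}G_2)\le T_l$. The constant is best possible.*

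**Proof.**
Let $k$ run over the integer tuples $0\le k_1<\dots<k_l$, and put $k!=\prod_jk_j!$ and $\omega(k)=\sum_j2^{k_j}$. For $w\in\mathbb C^l$, let

$$V_k(w)=\det[w_i^{k_j}],\qquad\Delta(w)=\prod_{i<j}(w_j-w_i),\qquad \chi_k=V_k/\Delta .$$

The $\chi_k$ are the Schur polynomials, which have non-negative coefficients (Macdonald 1995). A symmetric function of a matrix means its value at the eigenvalues. We use Weyl's dimension formula and the product formula for irreducible characters:

$$\chi_k(I)=\frac{\Delta(k)}{\Delta(0,\dots,d)},\qquad\int \chi_k(XUYU^*)\,dU=\frac{\chi_k(X)\chi_k(Y)}{\chi_k(I)},$$

where $dU$ is the Haar probability measure on the unitary group. This is the usual route to the Harish-Chandra–Itzykson–Zuber integral (Itzykson and Zuber 1980). With $Z=\operatorname{diag}(z_i)$ and $W=ZUZU^*$, we obtain

$$V_k(z)^2=c\,\Delta(k)\int \chi_k(W)\,dU,\tag{2.4}$$

where $c>0$ does not depend on $k$.

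By the Cauchy–Binet formula, $\det(G_1+\tau G_2)=\sum_kV_k(z)^2\prod_j(1+\tau2^{k_j})/k!$. Its logarithmic derivative at $\tau=0$ is

$$\operatorname{tr}(G_1^{-1}G_2)=\frac{\sum_k\omega(k)V_k(z)^2/k!}{\sum_kV_k(z)^2/k!}.\tag{2.5}$$

Applied to $\det[w_i^{j-1}e^{w_i}]$, the same formula gives

$$\sum_k\frac{\Delta(k)}{k!}V_k(w)=\Delta(w)e^{\sum_iw_i}.\tag{2.6}$$

Replace $w_j$ by $2w_j$ in (2.6) and sum over $j$. This multiplies $V_k(w)$ by $\omega(k)$, so

$$\sum_k\omega(k)\frac{\Delta(k)}{k!}\chi_k(w)=e^{\sum_iw_i}J(w),\tag{2.7}$$

where

$$J(w)=\sum_jA_je^{w_j},\qquad A_j=\prod_{i\ne j}\frac{2w_j-w_i}{w_j-w_i}.$$

(The $A_j$ are the coefficients of Macdonald's difference operator with both parameters equal to 2.) For distinct nonzero $w_i$, partial fractions in $\xi$ give

$$\sum_j\frac{A_j}{1-w_j\xi}=\prod_i\Big(1+\frac1{1-w_i\xi}\Big)-1 .$$

Thus each $\sum_jA_jw_j^s$ is a polynomial in $w$ with non-negative coefficients. Hence $J$ extends to an entire function with non-negative Taylor coefficients.

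The eigenvalues of $W$ have modulus at most $R^2$. Therefore $|J(W)|\le J(R^2I)$, and the series in $\chi_k(W)$ converge uniformly in $U$. Combining (2.4)–(2.7),

$$\operatorname{tr}(G_1^{-1}G_2)=\frac{\int e^{\operatorname{tr}W}J(W)\,dU}{\int e^{\operatorname{tr}W}\,dU}.\tag{2.8}$$

Since $\operatorname{tr}W=\sum_{i,j}z_iz_j|U_{ij}|^2$ is real, the weight $e^{\operatorname{tr}W}$ is positive whatever the signs of the $z_i$. So (2.8) is at most $J(R^2I)$.

It remains to evaluate this constant. Take $z_i=R-(i-1)\delta$ and let $\delta\to0$. Then $W\to R^2I$ uniformly, so the right side of (2.8) tends to $J(R^2I)$. By (2.2) and Lemma 2, the left side tends to $T_l$. □

We pass to higher dimensions by the argument of FitzGerald and Horn (1977).

**Lemma 4** *For any $l$ vectors $z_i$ of norm at most $R$, not necessarily distinct, $G_2\preceq T_lG_1$.*

**Proof.**
For scalars this follows from Lemma 3 and continuity. That also covers $l=1$, and we use induction on $l$. Let $\psi(t)=e^t-e^{2t}/T_l$, and let $\psi[\cdot]$ denote entrywise application.

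Choose a unit vector $\theta$ with $z_l=\|z_l\|\theta$, and put $\zeta_i=\theta^Tz_i$. Then $[z_i^Tz_j]=\zeta\zeta^T+Y$, where $Y$ is PSD and its last row and column vanish. We have

$$\psi[\zeta\zeta^T+Y]=\psi[\zeta\zeta^T]+\int_0^1Y\circ\psi'[\zeta\zeta^T+\tau Y]\,d\tau .$$

The first term is PSD by the scalar case. Next, $\psi'(t)=e^t-2e^{2t}/T_l$, and $T_l\ge2T_{l-1}$ because $L_k(-\rho)$ increases with $k$. As $\zeta\zeta^T+\tau Y$ is a Gram matrix of vectors of norm at most $R$, the leading $(l-1)\times(l-1)$ block of $\psi'[\zeta\zeta^T+\tau Y]$ is PSD by induction. Thus the integrand is PSD. □

With these lemmas, we obtain the main result:

**Theorem 1** *For every $(l,\rho)$-set and every $r<r_l(\rho)$,*

$$\big(1-e^{2(r-r_l(\rho))}\big)G_1\preceq\frac{K+\mathbf 1\mathbf 1^T}{2e^{2r}}\preceq G_1 .\tag{2.9}$$

*In particular, $K+\mathbf 1\mathbf 1^T$ is PD and $K$ is CPD. Moreover, $r_l(\rho)>-\frac{\ln2}2l-\sqrt{\rho l}-\rho$, and for fixed $\rho$ and $l\to\infty$,*

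$$r_l(\rho)=-\frac{\ln2}2\,l-\sqrt{\rho l}+\frac18\ln(\rho l)-\frac{3\rho}4+\frac14\ln(4\pi)+o(1).\tag{2.10}$$

**Proof.**
Lemmas 1 and 4 give (2.9). The lower bound on $r_l(\rho)$ follows from $L_k(-\rho)\le\sum_s(k\rho)^s/s!^2\le e^{2\sqrt{k\rho}}$.

Perron's formula (Szegő 1975, Theorem 8.22.3) states that, as $k\to\infty$,

$$L_k(-\rho)\sim\frac{e^{-\rho/2}e^{2\sqrt{k\rho}}}{2\sqrt\pi\,(k\rho)^{1/4}}.$$

So $L_{l-j}(-\rho)/L_l(-\rho)$, which is at most one, tends to one for each fixed $j$. Dominated convergence gives $T_l\sim e^{2\rho}2^lL_l(-\rho)$, and (2.10) follows. □

For example, $r\le-6.3$ is enough for any ten points with $a\|x_i\|^2\le1$, however close they are to each other.

## 3 The Sharpness of the Threshold

In this section we show that even the constant term of (2.10) cannot be improved. We first control the terms $m\ge3$ of (2.1) for merging points. Put $\gamma_m=(M_m)_{dd}$.

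**Lemma 5** *For $m\ge2$, $\operatorname{tr}M_m<2\gamma_m$ and $\gamma_{m+1}\le(4/5)^d\gamma_2\gamma_m$.*

**Proof.**
By (2.3), each diagonal entry of $M_m$ is at least twice the previous one, which gives the first claim.

The zeros $\xi_1,\dots,\xi_d$ of $L_d$ are positive, and $L_d(0)=1$. Hence

$$\gamma_m=e^{2(m-1)\rho}\prod_{j=1}^d\phi_m(\rho/\xi_j),\qquad\phi_m(\tau)=m+2(m-1)^2\tau .$$

It suffices to show that, for $\tau\ge0$,

$$4\phi_2\phi_m-5\phi_{m+1}=(3m-5)+(6m^2-24m+16)\tau+16(m-1)^2\tau^2\ge0 .$$

For $m=2$ this is $(1-4\tau)^2$, and for $m=3$ it is $4-2\tau+64\tau^2>0$. For $m\ge4$ all coefficients are positive. □

**Theorem 2**

1. *For all $l\ge8$ and $\rho>0$, there are $r<r_l(\rho)+\ln2$ and a one-dimensional $(l,\rho)$-set for which $K+\mathbf 1\mathbf 1^T$ is not PSD.*
2. *Fix $\rho,\epsilon>0$. If $l$ is large enough, then for every $r\ge r_l(\rho)+\epsilon$ there is a one-dimensional $(l,\rho)$-set for which $K$ is not CPSD. For suitable labels on this set, (1.1) without the upper bound $C$ is unbounded below.*

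**Proof.**
Take the merging points of Section 2 and $v=P_\delta c$, where $c=(c_0,\dots,c_d)^T$. If $ue^{2\rho}<1$, the series for $h(zz')$ converges uniformly in a complex neighborhood of $(R,R)$. So by (2.2),

$$\lim_{\delta\to0}v^THv=\sum_{m\ge1}(-u)^{m-1}c^TM_mc .\tag{3.1}$$

For the first result, let $c$ be the last coordinate vector and $u=2/\gamma_2$. Then $ue^{2\rho}\le2^{1-d}<1$. Also $u<4/T_l$, that is, $r<r_l(\rho)+\ln2$. The series (3.1) alternates and begins with $1-2$. By Lemma 5, each later term is at most $2(4/5)^7<1/2$ times the previous one in absolute value. Thus the sum is negative.

For the second result, we may assume $\epsilon\le\frac12\ln2$. The proof has three steps.

*Step 1: one direction carries almost all the trace of $M_2$.* Let $m=2$ in Lemma 2. Then $B_{j,k-1}=B_{jk}(k-j)/(R\sqrt k)$. Hence the cosine of the angle between columns $k-1$ and $k$ of $B$ is $\mathbb ES/\sqrt{\mathbb ES^2}$, where $S$ is a random integer with

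$$\Pr(S=s)\propto B_{k-s,k}^2\propto\binom ks\frac{\rho^s}{s!}.$$

The generating function $L_k(-\rho\xi)/L_k(-\rho)$ of $S$ has only negative zeros. So $S$ is distributed as a sum of independent Bernoulli variables, and $\operatorname{Var}S\le\mathbb ES$. Moreover, $\mathbb ES\to\infty$ as $k\to\infty$, since $\Pr(S=s+1)/\Pr(S=s)\to\infty$ for each fixed $s$. Thus the angle tends to zero.

Fix $p$. Let $c$ be the unit vector with $c_k$ proportional to $\sqrt{(M_2)_{kk}}$ for $k\ge d-p$, and zero elsewhere. As $l\to\infty$,

$$c^TM_2c=(1-o(1))\sum_{k\ge d-p}(M_2)_{kk}\ge(1-o(1))(1-2^{-p-1})T_l .$$

Letting $p$ grow slowly enough, we get $c^TM_2c\ge(1-o(1))T_l$. Now replace $c_0$ by $-\sum_{k\ge d-p}c_k(-R)^k/\sqrt{k!}=o(1)$ and normalize again. The estimate survives, since $(M_2)_{00}=e^{2\rho}$ is constant. As $\mathcal D_k1=e^{-R^2/2}(-R)^k/\sqrt{k!}$, we now also have $\sum_kc_k\mathcal D_k1=0$.

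*Step 2: $r$ near the threshold.* Let $r-r_l(\rho)\in[\epsilon,\frac32\ln2]$, so $e^{2\epsilon}\le uT_l\le8$. By Lemma 5, (3.1) is at most

$$1-(1-o(1))e^{2\epsilon}+2\sum_{m\ge3}8^{m-1}(4/5)^{d(m-2)} .$$

This is negative for all $l\ge l_0$, say. For fixed $l$, we have $\mathbf 1^TP_\delta c\to\sum_kc_k\mathcal D_k1=0$ as $\delta\to0$. Column 0 of $P_\delta$ sums to $e^{-R^2/2}$, so a change of $c_0$ which vanishes with $\delta$ makes $\mathbf 1^Tv=0$ exactly. Then $v^TKv=2u\,v^THv<0$ for small $\delta$.

*Step 3: all larger $r$.* A counterexample remains one if points are added. By (2.10), $r_k(\rho)-r_{k+1}(\rho)\to\frac12\ln2$. So if $l_0$ is large, the intervals of Step 2 for the sizes $l_0,\dots,l$ overlap and cover $[r_l(\rho)+\epsilon,\ r_{l_0}(\rho)+\epsilon]$.

For $r\ge r_{l_0}(\rho)$ we use a derivative test as in (Horn 1969). The Taylor series of $\tanh$ at $r$ has a finite radius of convergence, but $\tanh$ has no real singularity. By Pringsheim's theorem, $\tanh^{(k)}(r)<0$ for some $k\ge1$. We can take $k=2$ for $r>0$, so by compactness $k$ can be bounded independently of $r\ge r_{l_0}(\rho)$. Let $v$ hold the coefficients of the $k$th difference quotient on the points $0,\delta,\dots,k\delta$. Then $\mathbf 1^Tv=0$ and $v^TKv\to k!\,a^k\tanh^{(k)}(r)<0$.

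Finally, given $v$ with $\mathbf 1^Tv=0$ and $v^TKv<0$, choose labels with $y_iv_i\ge0$. Along $\alpha_i=t|v_i|$, $t\to\infty$, the objective value tends to $-\infty$. □

Thus the three requirements "$K+\mathbf 1\mathbf 1^T$ is PD", "$K$ is CPD", and "$K$ is CPSD" all have the worst-case threshold (2.10).

## 4 The Behavior on Random Training Sets

In Sections 4 and 5, $n$ and $a$ are fixed, and the $x_i$ are drawn independently from a fixed bounded density with bounded support. We take $R\ge1$ such that the $z_i$ lie in the ball $\mathcal B$ of radius $R$ about the origin. Constants may depend on these fixed objects. "With high probability" means with probability tending to one as $l\to\infty$.

Let $N_k=\binom{k+n}n$ be the dimension of the space of polynomials of degree at most $k$. Let $D$ be the least integer with $N_D\ge l$, so $D=(n!\,l)^{1/n}+O(1)$. The norm $\|p\|$ of a polynomial is the sum of the absolute values of its coefficients; it is submultiplicative. A *Lagrange family* for an index set $S$ consists of polynomials with $p_i(z_j)=\delta_{ij}$ for $i,j\in S$.

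**Lemma 6** *There is a constant $c_1$ such that, with high probability,*

1. *every nonempty $S\subseteq\{1,\dots,l\}$ has a Lagrange family of degree at most $c_1|S|^{1/n}$ and norm at most $l^{5c_1|S|^{1/n}}$;*
2. *the whole sample has a Lagrange family of degree at most $D$ and norm at most $D^{o(D)}$.*

The proof is in Appendix A. To use this lemma, for $v\in R^l$ we write

$$g_m\equiv v^TG_mv=\sum_{j\ge0}m^jw_j,\qquad w_j=\sum_{|\nu|=j}\frac1{\nu!}\Big(\sum_iv_iz_i^\nu\Big)^2\le E_j\equiv\frac{\|v\|_1^2R^{2j}}{j!},$$

where $\nu$ is a multi-index. Splitting the sum at any $k$ gives

$$g_m\le m^k\big(g_1+e^{mR^2}E_k\big),\qquad m\ge1.\tag{4.1}$$

Suppose the support of $v$ has a Lagrange family of degree at most $j$ and norm at most $\Gamma$. On that support, $v_i=\sum_tv_tp_i(z_t)$. Also $(\sum_tv_tz_t^\nu)^2\le j!\,g_1$ for $|\nu|\le j$. Hence

$$\|v\|_1^2\le l^2\,\Gamma^2j!\,g_1 .\tag{4.2}$$

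**Theorem 3** *Let $s_l=\frac{\ln2}2(n!\,l)^{1/n}$ and $0<\epsilon<1$.*

1. *With high probability, $K+\mathbf 1\mathbf 1^T$ is PD for all $r\le-(1+\epsilon)s_l$.*
2. *If $r=r(l)\to-\infty$ and $r\ge-(1-\epsilon)s_l$, then with high probability $K$ is not CPSD.*

**Proof.**
Let $\eta=\epsilon/20$ and $k=\lceil(1+3\eta)D\rceil$. By Lemma 6, (4.2), and $D!/k!\le D^{-3\eta D}$, with high probability

$$E_k\le l^2D^{-\eta D}R^{2k}g_1\le g_1\quad\text{for all }v.$$

So (4.1) gives

$$g_m\le2e^{mR^2}m^kg_1\quad\text{for all }v\text{ and }m\ge1.\tag{4.3}$$

The case $m=2$ and Lemma 1 prove the first result.

For the second, let $D_0$ be the integer with $2\le u2^{D_0}<4$. Then $D_0\to\infty$, and $D_0\le D$ for large $l$. Keeping only the first $N_{D_0-1}+1$ points, we may assume $D=D_0$.

As $l>N_{D-1}$, some $v\ne0$ has $w_j=0$ for all $j<D$. Thus $\mathbf 1^Tv=0$ and $g_2\ge2^Dg_1$. Using (2.1), (4.3), and $m\le3^{(m-1)/2}$ for integers $m\ge3$,

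$$\frac{v^THv}{g_1}\le1-2+2e^{R^2}\sum_{m\ge3}\big(u\,3^{k/2}e^{R^2}\big)^{m-1}.$$

Since $3^{(1+3\eta)/2}<2$, we have $u\,3^{k/2}\to0$. The right side is therefore negative for large $l$. □

## 5 SMO-type Methods beyond the CPD Range

A feasible $\alpha$ is a *stationary point* of (1.1) if, for some $b$, the decision function

$$f(z)=\sum_i2u\,y_i\alpha_i\,h(z_i^Tz)+b$$

satisfies

$$y_if(z_i)\ge1\ \text{ if }\alpha_i<C,\qquad y_if(z_i)\le1\ \text{ if }\alpha_i>0 .\tag{5.1}$$

Because $y^T\alpha=0$, this $f$ is the usual decision function, written in the variable $z=\sqrt{2a}\,x$.

By SMO we mean the method of Lin and Lin (2003, (6.3) and (6.8)). It selects a maximal violating pair and minimizes the objective along the feasible descent segment of that pair. Their Theorem 11 shows that, for any symmetric $K$, every limit point is stationary. It is worded in terms of local minima, but the condition verified is (5.1), and we use only that.

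By Theorem 1, if $r<r_l(\rho)$, then (1.1) is strictly convex and SMO converges to its global minimum. Applied to principal submatrices, Theorem 1 also shows that all $q$-variable sub-problems of a decomposition method are strictly convex when $r<r_q(\rho)$, whatever $l$ is.

For random data, global convergence holds far beyond the convex range. The reason is that two stationary points can differ only at training points very near the margin, and there are few such points. Let $\lambda=\ln l$, and let $\Omega=\{\zeta\in\mathbb C^n:\|\zeta\|_\infty\le18R\}$.

**Lemma 7** *For each $A>0$ there is $c_2>0$ such that the following holds with high probability. Let $\psi$ be any function which is holomorphic near $\Omega$, bounded on $\Omega$ by $l^A$, real at real points, and equal to $-1$ somewhere in $\mathcal B$. Then $|\psi(z_i)|\le e^{-c_2\lambda^2}$ for at most $O(\lambda^{2n})$ indices $i$.*

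This proof is also in Appendix A.

**Theorem 4** *Fix $A>0$. With high probability, the following hold simultaneously for all labels, all $r\le-(\ln l)^3$, and all $0<C\le l^Ae^{-2r}$.*

1. *If a stationary point has a decision function which vanishes somewhere in $\mathcal B$, then it is the only stationary point of (1.1).*
2. *If the two classes have the same size, (1.1) has only one stationary point.*

*In both cases, the whole SMO sequence converges to the unique global minimum from any feasible initial point.*

The assumption in the first result holds whenever the classifier predicts both classes on the training set. The range of $C$ includes the scaling $C=\tilde C/(1+\tanh r)$ of Lin and Lin (2003, Section 4), with $\tilde C$ polynomial in $l$.

**Proof.**
We work on the events of Lemma 6 and of Lemma 7 with exponent $2A+3$. All estimates below are uniform in $y$, $r$, and $C$.

Let $\alpha\ne\alpha'$ be stationary points with decision functions $f$ and $f'$, where $f$ has a zero in $\mathcal B$. Put $v_i=2uy_i(\alpha_i-\alpha_i')$, and let $S$ be the support of $v$. Then $\mathbf 1^Tv=0$ and $\|v\|_1\le2l^{A+1}$. By (5.1), for each $i\in S$,

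$$y_i\text{ lies between }f(z_i)\text{ and }f'(z_i),\qquad v_i\big(f(z_i)-f'(z_i)\big)\le0 .\tag{5.2}$$

Summing gives $v^THv\le0$. So by (2.1), $g_1\le\sum_{m\ge2}u^{m-1}g_m$.

Let $k=\lceil\lambda^3\rceil$ and $\vartheta=u2^ke^{R^2}=o(1)$. From (4.1) and $m\le2^{m-1}$,

$$u^{m-1}g_m\le\vartheta^{m-1}\big(g_1+e^{R^2}E_k\big).$$

Therefore, for large $l$,

$$g_1\le E_k\le e^{-\lambda^3}\qquad\text{and}\qquad u^{m-1}g_m=O(E_k)\ \text{ uniformly in }m.\tag{5.3}$$

By the Cauchy–Schwarz inequality for the kernel $e^{mz^Tz'}$, every $z\in\mathcal B$ satisfies

$$\Big|\sum_iv_ih(z_i^Tz)\Big|\le\sum_{m\ge1}u^{m-1}\sqrt{g_m}\,e^{mR^2/2}=O(\sqrt{E_k}).$$

So on $\mathcal B$, the function $f-f'$ is within $O(\sqrt{E_k})$ of a constant. As $v$ has entries of both signs, (5.2) shows that $f-f'$ takes a non-negative and a non-positive value there. Hence $|f-f'|=O(\sqrt{E_k})$ on $\mathcal B$. By (5.2) again, $\psi\equiv f^2-1$ satisfies

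$$|\psi(z_i)|=O(e^{-\lambda^3/2})\qquad\text{for }i\in S .$$

For large $l$, the functions $h(z_i^T\zeta)$ are holomorphic near $\Omega$ and uniformly bounded on it. The zero of $f$ gives $|b|=O(l^{A+1})$. Thus $|\psi|\le l^{2A+3}$ on $\Omega$, and $\psi=-1$ at that zero. Lemma 7 yields $|S|=O(\lambda^{2n})$.

By Lemma 6, $S$ has a Lagrange family of degree $O(\lambda^2)$ and norm $e^{O(\lambda^3)}$. Now (4.2) and (5.3) give

$$\|v\|_1^2\le e^{O(\lambda^3)}g_1\le e^{O(\lambda^3)}\frac{R^{2k}}{k!}\|v\|_1^2 .$$

Since $\ln k!\sim3\lambda^3\ln\lambda$, this forces $v=0$, a contradiction.

For the second result, suppose the decision function of a stationary point $\alpha$ has no zero in $\mathcal B$. Then it misclassifies a whole class, so $\alpha_i=C$ on that class by (5.1). Equal class sizes and $y^T\alpha=0$ imply $\alpha=C\mathbf 1$. Hence, of any two distinct stationary points, one would satisfy the assumption of the first result.

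Finally, a global minimum exists and is stationary. The SMO sequence is bounded and all its limit points are stationary, so it converges to this minimum. □

By Theorem 3, for $r=-(\ln l)^3$ the matrix $K$ is not CPSD with high probability. So Theorem 4 applies to problems which are non-convex.

## 6 Discussions

The size of $|r|$ needed by the sigmoid kernel depends on what is asked. Convexity on all training sets needs $|r|$ linear in $l$, and convexity on random data needs order $l^{1/n}$. Global convergence on random data needs at most $(\ln l)^3$.

Some questions remain. For a given $l\ge8$, we locate the worst-case PD threshold only within $\ln2$. We do not claim that the exponent 3 in Theorem 4 is optimal, and that theorem does not cover constant classifiers on unbalanced data. Sections 4 and 5 assume a fixed dimension. Finally, all results assume exact arithmetic. For very negative $r$, an implementation should evaluate $h$ directly, since $\tanh$ is then extremely close to $-1$.

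## A Proofs of Lemmas 6 and 7

Both proofs use the following counting lemma, a sample compression argument in the spirit of (Floyd and Warmuth 1995). Here $z$ denotes a random point distributed as the $z_i$.

**Lemma 8** *Let $\mathcal P$ be a fixed bounded polytope in an $N$-dimensional space of polynomials, defined by at most $3N$ inequalities. Suppose $\Pr(|p(z)|\le\eta)\le cl^{-3}$ for every $p\in\mathcal P$. Then, except with probability at most $(4c/l)^N$, every $p\in\mathcal P$ satisfies $|p(z_i)|\le\eta$ for fewer than $2N$ indices.*

**Proof.**
We may assume $2N\le l$. Suppose some $p\in\mathcal P$ has $|p(z_i)|\le\eta$ at $2N$ indices. Adding these constraints to $\mathcal P$ gives a nonempty polytope. Any vertex of it is the unique solution of $N$ equations, chosen among the defining constraints of $\mathcal P$ and the equations $p(z_i)=\pm\eta$. There are at most $(3N+2l)^N\le(4l)^N$ such systems.

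Fix a system and condition on the at most $N$ sample points which it involves. If its solution is unique and lies in $\mathcal P$, the probability that this solution has modulus at most $\eta$ at $N$ of the other points is at most $(l\cdot cl^{-3})^N$. A union bound completes the proof. □

**Proof of Lemma 6.**
We use the inequality of Brudnyi and Ganzburg (1973). If $V\subset R^n$ is a convex body, $E\subseteq V$ has positive measure, and $\deg p\le k$, then

$$\sup_V|p|\le(4n|V|/|E|)^k\sup_E|p| .$$

Take $V=[-R,R]^n$. Expanding $p$ in products of Chebyshev polynomials gives $\|p\|\le2^n3^kN_k\sup_V|p|$, and $N_k\le(n+1)^k$. As the density is bounded, there is a constant $c_0$ such that

$$\Pr(|p(z)|\le t^k)\le c_0t\qquad\text{if }k\ge1,\ \deg p\le k,\ \|p\|\ge1,\ t>0.\tag{A.1}$$

Apply Lemma 8 with $\eta=l^{-3k}$ to the $N_k$ polytopes in which one coefficient equals 1 and all coefficients lie in $[-1,1]$. Since $\sum_{k\ge1}N_k(4c_0/l)^{N_k}\to0$, with high probability

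$$\|p\|\le N_kl^{3k}\max_{j\in S'}|p(z_j)|\qquad\text{whenever }k\ge1,\ \deg p\le k,\ |S'|\ge2N_k .\tag{A.2}$$

By a union bound, with high probability we also have $\|z_i-z_j\|_\infty\ge l^{-3}$ for all $i\ne j$.

For the first result, fix $i\in S$. We build $p_i$ as a product of factors equal to one at $z_i$. Let $S'$ be the set of indices at which the product must still be made to vanish; initially $S'=S\setminus\{i\}$.

While $|S'|\ge2N_1$, let $k$ be the largest integer with $2N_k\le|S'|$. Then $|S'|<2(n+1)N_k$ and $k\le(n!\,|S'|)^{1/n}$. Choose Fekete points, that is, $N_k$ points of $S'$ whose Vandermonde determinant of degree $k$ has the largest modulus. It is nonzero by (A.2). By Cramer's rule, their Lagrange polynomials are bounded by one on $S'$, so by (A.2) they have norm at most $N_kl^{3k}$.

These polynomials sum to the constant 1, so one of them has modulus at least $1/N_k$ at $z_i$. Dividing it by its value there gives a factor of degree at most $k$ and norm at most $N_k^2l^{3k}\le l^{5k}$. This factor vanishes at $N_k-1\ge|S'|/(4n+4)$ points of $S'$, which we remove.

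Fewer than $2N_1$ points remain at the end. Each is removed by a linear factor of norm at most $(1+R)l^3\le l^5$. Since $|S'|$ decreased geometrically, the degree bounds of all factors sum to $O(|S|^{1/n})$. This proves the first result.

For the second, note that $N_D>l-1$. So for each $i$ we can choose, measurably and using only the other points, a polynomial $q_i$ of degree at most $D$ and norm one which vanishes at all $z_j$, $j\ne i$. Call $i$ *bad* if $|q_i(z_i)|\le\lambda^{-2D}$, and *good* otherwise. By (A.1), $i$ is bad with probability at most $c_0\lambda^{-2}$. By Markov's inequality, with high probability at most $l/\lambda$ indices are bad.

For good $i$, take $p_i=q_i/q_i(z_i)$, whose norm is at most $\lambda^{2D}=D^{o(D)}$. By the first result, the set of bad indices has a Lagrange family $\tilde p_i$ of degree $o(D)$ and norm $l^{o(D)}=D^{o(D)}$. For bad $i$, take

$$p_i=\tilde p_i-\sum_{j\text{ good}}\tilde p_i(z_j)\,p_j .$$

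Since $|\tilde p_i(z_j)|\le R^D\|\tilde p_i\|$, these polynomials also have norm $D^{o(D)}$. □

**Proof of Lemma 7.**
Put $M=l^A$. For $z_*\in\mathcal B$ and a degree $j$, let $\mathcal P(z_*)$ be the polytope of real polynomials $p=\sum_{|\nu|\le j}p_\nu z^\nu$ with

$$|p_\nu|\le M(18R)^{-|\nu|},\qquad p(z_*)\le-\tfrac12 .$$

We first bound the probability that such a $p$ is small, by the classical minimum modulus argument. For a real unit vector $\theta$, let $\phi(\tau)=p(z_*+2R\tau\theta)/p(z_*)$. Then $\phi(0)=1$, and $|\phi|\le M'\equiv2^{n+1}M$ for complex $|\tau|\le4$. By Jensen's formula, $\phi$ has at most $\log_2M'$ zeros $\tau_s$ in $|\tau|<2$.

Divide $\phi$ by the Blaschke factors $2(\tau-\tau_s)/(4-\bar\tau_s\tau)$. In $|\tau|<2$ the quotient has no zeros and is bounded by $M'$, and at 0 its modulus is at least one. By Harnack's inequality, its modulus is at least $M'^{-2}$ for $|\tau|\le1$. There, each Blaschke factor has modulus at least $|\tau-\tau_s|/3$. Hence

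$$|\phi(\tau)|\ge M'^{-2}(3l^4)^{-\log_2M'}$$

for all $\tau\in[0,1]$ outside a set of length at most $2l^{-4}\log_2M'$. Integrating in polar coordinates about $z_*$, we find a constant $c_2$, independent of $j$ and $z_*$, such that

$$\Pr\big(|p(z)|\le2e^{-c_2\lambda^2}\big)=O(l^{-3})\qquad\text{uniformly for }p\in\mathcal P(z_*).$$

Let $j$ be the least integer with $2^nM2^{-j}\le e^{-c_2\lambda^2}$, so $j$ is of order $\lambda^2$. Fix a net of $\mathcal B$ with mesh $1/(lM)$ and $l^{O(1)}$ points. Apply Lemma 8 with $\eta=2e^{-c_2\lambda^2}$ to $\mathcal P(z_*)$ for each $z_*$ in the net. As $N_j\to\infty$, the total failure probability $l^{O(1)}(O(1)/l)^{N_j}$ tends to zero.

Now let $\psi$ be as in the lemma, and let $p$ be its Taylor polynomial of degree $j$ at the origin. Cauchy's estimates give $|p_\nu|\le M(18R)^{-|\nu|}$. They also show that, on $\mathcal B$, $|\psi-p|\le2^nM2^{-j}$ and $\psi$ is $O(M)$-Lipschitz. Since $\psi=-1$ somewhere in $\mathcal B$, for large $l$ we have $p\in\mathcal P(z_*)$ for some net point $z_*$. Wherever $|\psi(z_i)|\le e^{-c_2\lambda^2}$, we have $|p(z_i)|\le\eta$. This happens for fewer than $2N_j=O(\lambda^{2n})$ indices. □
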